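# How Far Beyond Copositivity? The Gaussian Measure of Regular Matrices and the MCP

Claude

*Autonomous unpublished manuscript*

The existence theorems of Flores-Bazán for the multivalued complementarity problem (MCP) replace copositivity by conditions on an asymptotic multifunction. When that multifunction is a generic matrix $M$, the conditions reduce to regularity of $M$ with respect to a vector $d>0$. We measure the reach of this hypothesis. For Karamardian's choice $d=(1,\dots,1)$, we prove that a standard Gaussian matrix of order $n$ is regular with probability

$$\exp\Big(-\Theta\Big(\frac{n\ln n}{(\ln\ln n)^2}\Big)\Big),\qquad n\to\infty .$$

For fixed $\varepsilon\in\,]0,1]$ and large $n$, a suitable $d$ with entries $1$ and $1+\varepsilon$ raises the probability to $e^{-\Theta(n)}$. Among multifunctions with a linear asymptotic multifunction, no theorem asserting solvability for all $q$ can improve on this last order.

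*Keywords:* Complementarity problem, regular matrix, asymptotic multifunction, random matrix, large deviations

*Mathematics Subject Classification:* 90C33, 60B20, 60F10

## 1. Introduction, notation and basic definitions

For a multifunction $F:\mathbb R^n_+\hookrightarrow\mathbb R^n$ and $q\in\mathbb R^n$, let $\mathcal S(q,F)$ be the set of $x$ solving

$$x\ge0,\quad y\in F(x),\quad y+q\ge0,\quad\langle y+q,x\rangle=0.\tag{1}$$

Gowda and Pang [9] studied (1) through the behavior of $F$ at infinity, under copositivity or regularity. Building on [5], Flores-Bazán [4] unified these results and allowed a class $\mathcal C_0$ of re-scaling functions larger than the powers.

We say that $F$ has *asymptotic matrix* $M$ if $F$ is upper semicontinuous with nonempty compact convex values and, for some $c\in\mathcal C_0$,

$$\lambda_k\uparrow+\infty,\quad x^k/\lambda_k\to v,\quad y^k\in F(x^k)\quad\Longrightarrow\quad y^k/c(\lambda_k)\to Mv .$$

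A model case from [4] is $F(x)=\ln(|x|+1)Mx$. Given $d>0$, write $M\in\mathbf G(d)$ if $\mathcal S(d,M)=\{0\}$, and $M\in\mathbf R(d)$ if moreover $\mathcal S(0,M)=\{0\}$. These classes go back to García [7] and, for the vector of ones $d=\mathbf 1$, to Karamardian [11]. The *semimonotone* matrices are those lying in every $\mathbf G(d)$; they include the copositive ones.

If no principal minor of $M$ vanishes, then $\mathcal S(0,M)=\{0\}$. The hypotheses on $F$ in Theorems 4.5, 4.7 and 5.2(f) of [4] then all amount to $M\in\mathbf R(d)$, and they give solvability for every $q$. We ask how large this cone of matrices is, and how much larger the scope of any other existence theorem could be. We measure cones by their solid angle, so $M$ has independent $N(0,1)$ entries.

Our main result, Theorem 4.2, is

$$\mathbb P\big(M\in\mathbf R(\mathbf 1)\big)=\exp\Big(-\Theta\Big(\frac{n\ln n}{(\ln\ln n)^2}\Big)\Big).\tag{2}$$

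Semimonotone matrices form a superexponentially small part of this class (Remark 4.4). In turn, $\mathbf R(\mathbf 1)$ is superexponentially smaller than $\mathbf R(d)$ for certain $d$ whose entries are arbitrarily close to $1$ (Theorem 4.3). With those $d$, the theorems of [4] can be improved at most in the constant in the exponent (Proposition 5.1).

Earlier probabilistic work on linear complementarity and on equilibria, such as [10, 13, 14], computes expected values. The closest is Megiddo's [14]. He showed that the expected number of complementary cones met by a ray from $d$ is exponential for $d=\mathbf 1$, but quadratic for $d=(\varepsilon,\dots,\varepsilon^n)$ as $\varepsilon\to0$. Such expectations do not determine the probability that there is no nonzero solution, and we know of no earlier determination of its order. Volumes of copositive cones, in a different normalization, are studied in [12]. As for methods, combining second moments with concentration is an idea of Frieze [6], and the nested constraints of Section 3 are in the spirit of Derrida [3].

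Section 2 constructs nonzero solutions that survive large perturbations of the matrix. Section 3 shows that approximate solutions cannot be much more concentrated than these, apart from few exceptions. Section 4 contains the main theorems, and Section 5 returns to multifunctions.

Throughout, $n$ is sufficiently large, and we use the following notation:

- $L\doteq\ln n$ and $\ell\doteq\ln\ln n$;
- $C$ is an absolute constant which may change from line to line;
- $|x|$ and $|x|_1$ are the Euclidean and $\ell_1$ norms, and $\|\cdot\|$ is the Frobenius norm;
- $A\doteq-M$, and $A_\alpha$ is the principal submatrix of $A$ on $\alpha$.

A *$d$-equilibrium of $A$ with value $v$* is a vector $x\ge0$, $x\neq0$, such that $Ax\le vd$, with equality on the support of $x$. Thus $M\in\mathbf R(d)$ if and only if $A$ has no $d$-equilibrium with value $v\geq 0$.

Besides the usual Gaussian and binomial tail bounds, we need two results.

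- *Gaussian isoperimetry* [2]. If a Borel set has standard Gaussian measure at least $1/2$, then the points at distance at least $t$ from it have measure at most $e^{-t^2/2}$.
- *The Kac–Rice formula* [1, Chapter 6]. Let $\Lambda$ be an almost surely invertible matrix with jointly Gaussian entries. Suppose that $\Lambda x$ has a density $p_x$ for all $x$ near a compact set $\Omega$. Then, for every vector $u$ and every open set $O$ of matrices,

$$\mathbb P(\Lambda\in O,\ \Lambda^{-1}u\in\Omega)=\int_\Omega p_x(u)\,\mathbb E\big[\,|\det\Lambda|\,1_{\Lambda\in O}\ \big|\ \Lambda x=u\big]\,dx.\tag{3}$$

## 2. Sparse equilibria and a robustness property

Let $\theta=1/100$. We choose a large constant $K$ and then a small constant $\delta>0$; the constants $C$ depend on neither. Define $\omega$, $k$, $N$ and $a>0$ by

$$\omega=\frac{\delta L}{\ell^2},\qquad k=\Big\lceil\frac{20L}{\ln\ell}\Big\rceil,\qquad N=\Big\lfloor\frac n{2k}\Big\rfloor,\qquad e^{-a^2/2}=\frac{k\sqrt L}{n}.$$

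We use repeatedly that

$$a^2=(2-o(1))L,\qquad k=o(L),\qquad \ell^k\ge n^{20},\qquad (CL/k)^k=n^{o(1)}.$$

In this section *the diagonal of $A$ is fixed*, and the other entries are independent $N(0,1)$. We assume that $|A_{jj}|\le\sqrt\omega$ for at least $n/2$ indices $j$, and we choose among them disjoint sets $U_1,\dots,U_k$ of size $N$. All estimates are uniform in the diagonal.

A *transversal* is a set $\alpha$ with one index in each $U_s$. Given $\alpha$, we identify $\mathbb R^k$ with the vectors of $\mathbb R^n$ supported on $\alpha$.

Put $\zeta_s=1/(K+s)+\ell/k$ for $1\le s\le k$, and let $z$ be any cyclic shift of $\zeta/|\zeta|$. Since $K/2\le|\zeta|^{-2}\le2K$,

$$\ell/k\le z_s\le\sqrt{2/K},\qquad |z|_1\le3\sqrt K\,\ell.\tag{4}$$

Moreover, if $J\subseteq\{1,\dots,k\}$ has $m\le k/2$ elements, then

$$m\sum_{s\notin J}z_s^2\ge\frac{mK}2\Big(\frac1{K+m+1}-\frac1{K+k+1}\Big)\ge\frac{\min\{m,K\}}{18}.\tag{5}$$

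Set

$$\Omega\doteq\{x\in\mathbb R^k:\ z/3\le x\le2z,\ \ 1-1/L\le|x|\le1\}.$$

The cone generated by the box $[z,2z]$ meets the ball of radius $2$ in volume at least $\prod z_s$. Its part with $1-1/L\le|x|\le1$ lies in $\Omega$. Hence

$$2^{-k}L^{-1}\prod z_s\le\operatorname{vol}\Omega\le2^k\prod z_s .$$

For a transversal $\alpha$, put $x^\alpha\doteq aA_\alpha^{-1}\mathbf 1$ and consider two events:

- $\mathcal B_\alpha$: the least singular value of $A_\alpha$ exceeds $n^{-\theta}$, and $x^\alpha\in\Omega$;
- $\mathcal E_\alpha$: $\mathcal B_\alpha$ holds, and $(Ax^\alpha)_i\le a-1/a$ for all $i\notin\alpha$.

On $\mathcal E_\alpha$, the vector $x^\alpha$ is a $\mathbf 1$-equilibrium with value $a$. Finally, let

$$p_0\doteq n^{-1}L^{k/2}e^{-ka^2/2}\prod_s z_s .$$

**Lemma 2.1.** *For every transversal $\alpha$,*

$$\mathbb P(\mathcal E_\alpha)\ge n^{-o(1)}\,\mathbb P(\mathcal B_\alpha)\qquad\text{and}\qquad\mathbb P(\mathcal E_\alpha)\ge n^{-\theta}p_0\ge n^{18}N^{-k}.$$

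**Proof.** Given a block $A_\alpha$ satisfying $\mathcal B_\alpha$, the inequalities in $\mathcal E_\alpha$ fail independently, each with probability at most $Ce^{-a^2/2}/a\le Ck/n$. They all hold with probability at least $e^{-Ck}$, which proves the first assertion. Also

$$N^kp_0\ge n^{-1}\big(\ell L/(3k)\big)^k\ge n^{19}.$$

It remains to prove $\mathbb P(\mathcal B_\alpha)\ge n^{-\theta/2-o(1)}p_0$. We use (3).

*The density.* Let $x\in\Omega$, and let $D_s$ be the $s$-th diagonal entry of $A_\alpha$. The density of $(A_\alpha x)_s$ at $a$ is within a constant factor of $e^{-Q_s/2}$, where

$$Q_s=\frac{(a-D_sx_s)^2}{|x|^2-x_s^2}.$$

Expanding, and using $x_s^2\le 8/K$, we find

$$|Q_s-a^2(1+x_s^2)|\le\epsilon_s(x)\doteq C\big(Lx_s^2/K+\sqrt{L\omega}\,x_s+1\big).\tag{6}$$

By (4), $\sum_s\epsilon_s(x)\le C(L/K+\sqrt{\delta K}\,L+k)$. This is at most $\theta L$ if $K$ is large and $\delta$ is small. The rows are independent, so

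$$p_x(a\mathbf 1)\ge n^{-1-\theta/2-o(1)}e^{-ka^2/2}.\tag{7}$$

*The determinant.* Condition on $A_\alpha x=a\mathbf 1$. The rows $R_s$ remain independent. Each is a standard Gaussian vector of $\{x,e_s\}^\perp$ plus a mean of squared norm $Q_s+D_s^2\le CL$. The differences $y^s=R_s-R_1$ lie in $x^\perp$, and $|\det A_\alpha|$ equals $a/|x|$ times the volume spanned by $y^2,\dots,y^k$. We reveal the rows in order.

The last coordinate of $y^2$ has variance at least $1/2$. Hence, with probability at least $1/C$,

$$|\langle y^2,e_k\rangle|\ge1\quad\text{and}\quad|y^2|\le L.$$

We work on this event. For $3\le s<k$, the subspace orthogonal to $x,e_s,y^2,\dots,y^{s-1}$ has dimension at least $k-s$. So the expected distance of $y^s$ from the span of its predecessors is at least $\sqrt{k-s}/2$.

For the last row, let $\nu$ be a unit vector orthogonal to $x,y^2,\dots,y^{k-1}$. Write $\nu=\lambda e'+\nu'$, where $e'$ is the projection of $e_k$ on $x^\perp$ and $\nu'\perp x,e_k$. From $\langle\nu,y^2\rangle=0$ we get $|\lambda|\le L|\nu'|$, so $|\nu'|\ge1/(L+1)$. The conditional standard deviation of $\langle y^k,\nu\rangle$ is $|\nu'|$. Altogether, under the conditional law,

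$$\mathbb E|\det A_\alpha|\ge C^{-k}\sqrt{(k-3)!}\,/(L+1)=n^{-o(1)}L^{k/2}.$$

If the least singular value is at most $n^{-\theta}$, the arithmetic-geometric mean inequality gives

$$|\det A_\alpha|\le n^{-\theta}\big(\|A_\alpha\|^2/(k-1)\big)^{(k-1)/2}.$$

The right side has expectation at most $n^{-\theta}(CL)^{k/2}$, so these matrices contribute a negligible part. Now (3) and (7) give the claim. $\square$

On $\mathcal B_\alpha$, we record the rows which come close to violating the equilibrium:

$$V_\alpha\doteq\{i\notin\alpha:\ (Ax^\alpha)_i>(1-\theta)a\}.$$

Given blocks $A_\alpha,A_\beta$ satisfying $\mathcal B_\alpha\cap\mathcal B_\beta$, every $i\notin\alpha\cup\beta$ has

$$\mathbb P(i\in V_\alpha)\le n^{-0.98},\qquad \mathbb P(i\in V_\alpha\cap V_\beta)\le n^{-1.9}\ \text{ if }|\alpha\cap\beta|=1.\tag{8}$$

For the second bound, note that $(A(x^\alpha+x^\beta))_i$ has variance at most $2+16/K$.

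**Lemma 2.2.** *Let $\alpha,\beta$ be transversals and $m=|\alpha\cap\beta|$.*

(a) *If $m=0$, then $\mathcal E_\alpha$ and $\mathcal E_\beta$ are independent.*

(b) *If $m=1$, then $\mathcal B_\alpha$ and $\mathcal B_\beta$ are independent, and $\mathbb P(\mathcal E_\alpha\cap\mathcal E_\beta)\le2\,\mathbb P(\mathcal E_\alpha)\mathbb P(\mathcal E_\beta)$.*

(c) *If $m\ge2$, then $\mathbb P(\mathcal B_\alpha\cap\mathcal B_\beta)\le n^{-1.86}N^m\,\mathbb P(\mathcal E_\alpha)\mathbb P(\mathcal E_\beta)$.*

**Proof.** (a): The event $\mathcal E_\alpha$ depends only on the columns in $\alpha$.

(b): The two blocks share only a diagonal entry, which is fixed. Given the blocks, let $p,p',p''$ be the probabilities that a row outside $\alpha\cup\beta$ violates the inequality in $\mathcal E_\alpha$, in $\mathcal E_\beta$, and in both. Then $p,p'\le Ck/n$, and $p''\le n^{-1.9}$ by (8). Hence

$$(1-p-p'+p'')^{n-2k+1}\le2(1-p)^{n-k}(1-p')^{n-k}.$$

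Integrating over the blocks proves (b).

(c): The case $\alpha=\beta$ follows from Lemma 2.1. Otherwise, let $J$ be the set of positions $s$ where $\alpha$ and $\beta$ agree. We apply (3) to $\operatorname{diag}(A_\alpha,A_\beta)$ on $\Omega\times\Omega$. Fix $x,x'\in\Omega$, supported on $\alpha$ and $\beta$ respectively, and put $\rho=\sum_{s\in J}x_sx'_s$.

For $s\in J$, let $\tilde x,\tilde x'\in\mathbb R^n$ be obtained by setting the common coordinate in position $s$ to zero. Let $t_s$ be the distance from $\tilde x'$ to $\mathbb R\tilde x$. Since $\beta\neq\alpha$, (4) gives $1/k\le t_s\le1$.

The common row in position $s$ must satisfy two linear equations. Their joint density is $e^{-Q/2}/(2\pi|\tilde x|t_s)$, where $Q$ is the squared norm of the conditional mean of the random part of that row. Adding the two equations and using the Cauchy–Schwarz inequality, we obtain

$$Q\ge\frac{(2a-D_s(x_s+x_s'))^2}{2+2\rho}\ge a^2\Big(1+\frac{1-\rho}{1+\rho}\Big)-\epsilon_s(x)-\epsilon_s(x').\tag{9}$$

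Bound both determinants by the products of the norms of their rows. The rows are conditionally independent. In expectation, a row belonging to one block contributes at most $\sqrt{CL}$, and a common row at most $CL+Q$. Since $(CL+Q)e^{-Q/2}$ decreases in $Q$, we may replace $Q$ by the right side of (9). Together with (6), this bounds the integrand in (3) by

$$n^{\theta+o(1)}L^k\,e^{-(2k-m+\Xi)a^2/2}\prod_{s\in J}t_s^{-1},\qquad \Xi\doteq\sum_{s\notin J}(x_s^2+x_s'^2)+m\frac{1-\rho}{1+\rho}.\tag{10}$$

We claim that $\Xi\ge3.9$ for $2\le m\le k/2$. If $m\le1300$, then (4) gives $\Xi\ge2+m-C/K-o(1)$, which suffices for large $K$. If $m>1300$, we use

$$1-\rho\ge\tfrac12\sum_{s\notin J}(x_s^2+x_s'^2)\ge\tfrac19\sum_{s\notin J}z_s^2 .$$

By (5), $\Xi\ge\min\{m,K\}/324\ge4$ when $K\geq1300$. This proves the claim.

Next we integrate $\prod t_s^{-1}$ in $x'$. If $t_s\le t$, where $t\ge1/k$, then $|\tilde x'-\lambda\tilde x|\le2t$ for some $\lambda\in\{0,1/k,\dots,2\}$. So the coordinates of $x'$ in $J\setminus\{s\}$ lie in one of $2k+1$ balls of radius $2t$. The sides of the box $[z/3,2z]$ are at least $\ell/k$. Hence these $x'$ fill a proportion of the box at most

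$$(2k+1)\Big(\frac{Ctk}{\ell\sqrt m}\Big)^{m-1}\le n^{o(1)}\Big(\frac{t\sqrt k}{\ell}\Big)^m,$$

where we used $(Ck/m)^{m/2}\le e^{Ck}$. Sum over dyadic $t\in[1/k,1]$, and use $\prod_J t_s^{-1}\le\frac1m\sum_Jt_s^{-m}$. This gives

$$\int_\Omega\prod_{s\in J}t_s^{-1}\,dx'\le n^{o(1)}(\sqrt k/\ell)^m\prod_s z_s .$$

Since $e^{a^2/2}\sqrt k\le N$, it follows from (10) that

$$\mathbb P(\mathcal B_\alpha\cap\mathcal B_\beta)\le n^{2+\theta+o(1)}\,p_0^2\,N^m\,\ell^{-m}\max e^{-\Xi a^2/2}.$$

The last two factors have product at most $n^{-3.9+o(1)}$. This follows from the claim if $m\le k/2$, and from $\ell^{-m}\le n^{-10}$ otherwise. Lemma 2.1 now gives (c). $\square$

**Proposition 2.3.** *With probability at least $1/2$, the following holds. For every matrix $P$ with zero diagonal and $\|P\|^2\le\omega n$, the matrix $A+P$ has at least two $\mathbf 1$-equilibria with positive value and distinct supports.*

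**Proof.** First fix the shift $z$, and give each transversal the weight

$$w_\alpha=\frac{1_{\mathcal E_\alpha}}{N^k\,\mathbb P(\mathcal E_\alpha)}\le n^{-18}.$$

Define

$$Z=\sum_\alpha w_\alpha,\qquad Z_j=\sum_{\alpha\ni j}w_\alpha,\qquad X=\sum_\alpha w_\alpha x^\alpha,\qquad Y_{ij}=\sum_{\alpha\ni j}w_\alpha1_{i\in\alpha\cup V_\alpha}\ \ (i\ne j),$$

with $Y_{jj}=0$. At most $N^{2k-m}$ pairs of transversals agree in a given set of $m$ positions. So Lemma 2.2 yields

$$\mathbb EZ=1,\qquad \mathbb EZ^2\le1+2k/N+2^kn^{-1.86}=1+o(1),\qquad\mathbb EZ_j^2\le3N^{-2}.$$

Treating the cases $i\in\alpha$ and $i\in V_\alpha$ separately, we have

$$\|Y\|^2\le2\sum_{\alpha,\beta}w_\alpha w_\beta\big(m(m-1)+m|V_\alpha\cap V_\beta|\big),\qquad m=|\alpha\cap\beta|.$$

Bound $1_{\mathcal E_\alpha}1_{\mathcal E_\beta}$ by $1_{\mathcal B_\alpha}1_{\mathcal B_\beta}$, and use (8) with the two lemmas. The pairs with $m=1$ contribute at most $n^{-1.9+o(1)}$ to the expectation. Those with $m\ge2$ contribute at most $n^{-1.84+o(1)}$. Thus $\mathbb E\|Y\|^2\le n^{-1.8}$.

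Now average over the $k$ cyclic shifts, and denote the averages by bars. For $j\in U_s$ and each shift, $X_j\le2z_sZ_j$. Minkowski's inequality and (4) give

$$(\mathbb E\bar X_j^2)^{1/2}\le\frac{2|z|_1}{k}\cdot\frac{\sqrt3}N\le\frac{C\sqrt K\,\ell}n .$$

By the inequalities of Markov and Chebyshev, with probability at least $1/2$,

$$\bar Z\ge\tfrac12,\qquad|\bar X|^2\le CK\ell^2/n,\qquad\|\bar Y\|^2\le n^{-1.7},\qquad\max_{i\ne j}|A_{ij}|\le L.\tag{11}$$

Assume (11). Take $P$ as in the statement, and let $g_j$ be the norm of its $j$-th column. Then

$$\sum_\alpha\bar w_\alpha\langle g,x^\alpha\rangle\le|\bar X|\,\|P\|\le C\sqrt{K\delta L}.$$

For small $\delta$, the transversals with $\langle g,x^\alpha\rangle>\theta a/2$ therefore have total weight at most $1/4$.

At most $\omega n^{1+4\theta}$ entries of $P$ exceed $n^{-2\theta}$ in absolute value. The transversals for which such an entry lies in $(\alpha\cup V_\alpha)\times\alpha$ have total weight at most $(\omega n^{1+4\theta})^{1/2}\|\bar Y\|=o(1)$.

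Discard both families. Total weight at least $1/8$ remains, so at least two transversals of positive weight remain. Let $\alpha$ be one of them. The bound on the least singular value shows that $x'=a(A+P)_\alpha^{-1}\mathbf 1$ exists and that $|x'-x^\alpha|\le2kn^{-\theta}$. In particular, $x'_j=(1+o(1))x^\alpha_j>0$ on $\alpha$. For $i\in V_\alpha$,

$$((A+P)x')_i\le a-1/a+n^{-\theta+o(1)}<a.$$

For $i\notin\alpha\cup V_\alpha$,

$$((A+P)x')_i\le(1-\theta)a+o(1)+\langle g,x'\rangle<a.$$

Hence $x'$ is a $\mathbf 1$-equilibrium of $A+P$ with value $a$ and support $\alpha$. $\square$

## 3. Asymptotic analysis of approximate equilibria

The equilibria just constructed satisfy $|x|_1=O(\ell)|x|$. Part (c) of the next lemma shows that this order cannot be lowered, unless $x$ has a large coordinate in a small exceptional set.

Let $B$ be a standard Gaussian matrix of order $n$. For $0\neq x\ge0$, put

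$$\mu(x)\doteq\min\{(Bx)_i:\ x_i>0\}.$$

**Lemma 3.1.** *Fix $I_0\subseteq\{1,\dots,n\}$ with $|I_0|=\lceil n/L^2\rceil$. With probability $1-o(1)$, we have $\max|B_{ij}|\le3\sqrt L$, and there is a set $H$ of at most $\sqrt n$ indices such that every $x\ge0$ with $|x|=1$ satisfies:*

(a) $\mu(x)\le\sqrt{2L+20\ell}+|x|_1/L$;

(b) *if $|x|_1\le L$, then $\max_{i\in I_0}(Bx)_i\ge\sqrt{2L-25\ell}$;*

(c) *if $|x|_1\le\ell/200$ and $\mu(x)\ge\sqrt{2L-26\ell}$, then $x_j\ge1/\ell$ for some $j\in H$.*

**Proof.** The bound on the entries follows from a union bound. Let $\Gamma$ be the set of integer powers of $1+L^{-2}$ lying in $[n^{-2},1]$, so that $|\Gamma|\le3L^3$. Round each coordinate of $x$ down to $\Gamma\cup\{0\}$, obtaining $\bar x$. Then

$$|\bar x|\ge1-2L^{-2},\qquad\max_i|(B(x-\bar x))_i|\le6L^{-3/2}|x|_1.\tag{12}$$

For $\tau\in\Gamma$, define

$$f_\tau(\xi)\doteq\min\{1,\sqrt{\xi/\tau},\sqrt L\,\xi\}.$$

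A *label* is a pair $(\xi,1)$ or $(\xi,f_\tau(\xi))$ with $\xi,\tau\in\Gamma$. There are at most $L^7$ labels. A *string* of length $p$ is a sequence of distinct indices $j_1,\dots,j_p$, carrying labels $(\xi_1,y_1),\dots,(\xi_p,y_p)$. For $h\le p$, put

$$\sigma_h^2=\sum_{\max(r,s)=h}y_r^2\xi_s^2,\qquad g_h=\frac1{\sigma_h}\sum_{\max(r,s)=h}y_rB_{j_rj_s}\xi_s .$$

For a fixed string, the $g_h$ are independent $N(0,1)$, and $g_h$ depends only on the first $h$ terms. We have $\mathbb E\exp\big(\frac12(1-\frac1L)\sum_h g_h^2\big)=L^{p/2}$. Hence, for $t\ge0$,

$$\mathbb P\Big(\sum_{h\le p}g_h^2>p(2L+20\ell)-t\Big)\le e^{t/2}n^{-p}L^{-9p}.$$

There are at most $(nL^7)^p$ strings of length $p$. Taking $t=0$, we see that with probability $1-o(1)$ every string satisfies

$$\sum_{h\le p}g_h^2\le p(2L+20\ell).\tag{13}$$

Taking $t=L$, we see that with probability $1-o(1)$ all but at most $\sqrt n$ strings satisfy

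$$\sum_{h\le p}g_h^2\le p(2L+20\ell)-L.\tag{14}$$

Let $H$ be the set of first indices of the strings violating (14).

(a): List the support of $\bar x$ as $j_1,\dots,j_p$, with labels $(\bar x_{j_h},1)$. By (13),

$$\sum_h(B\bar x)_{j_h}=\sum_h\sigma_hg_h\le p\sqrt{2L+20\ell}.$$

Now apply (12).

(b): Let $x'$ retain the coordinates of $\bar x$ that are at least $L^{-2}$. It has at most $L^3$ nonzero coordinates, and $|x'|^2\ge1-2/L$. There are at most $e^{2L^4}$ possible vectors $x'$. For each of them, put

$$T=\{i\in I_0:\ (Bx')_i\ge|x'|\sqrt{2L-24\ell}\,\}.$$

The size of $T$ is binomial with mean at least $L^{9.5}/C$. So $|T|\ge L^9$, except with probability at most $e^{-L^9}$.

The columns outside the support of $x'$ are independent of $T$. If $|T|\geq L^9$, they all have average at least $-L^{-2}$ over $T$, except with probability at most $ne^{-L^5/2}$.

Both properties thus hold for all $x'$ with probability $1-o(1)$. By (12), the average of $(Bx)_i$ over $T$ is then at least

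$$\sqrt{(1-2/L)(2L-24\ell)}-1/L-6/\sqrt L\ge\sqrt{2L-25\ell}.$$

(c): List the support of $\bar x$ so that $\xi_h=\bar x_{j_h}$ is nonincreasing. Then $\xi_1\ge|\bar x|^2/|\bar x|_1\ge1/\ell$. We suppose that $j_1\notin H$ and derive a contradiction.

Put $\kappa(u)=\min\{u,1/u\}^{1/4}$ and $\psi(\tau)=\sum_h\xi_h\kappa(\xi_h/\tau)$. Then

$$\int_0^\infty\psi(\tau)\,\frac{d\tau}\tau=8|\bar x|_1\le\frac{\ell}{25}.$$

The interval $[L^{-1/8},L^{-1/16}]$ has logarithmic length $\ell/16$, so $\psi\le0.64$ at one of its points. Rounding that point down, we obtain $\tau\in\Gamma$ with

$$\tfrac12L^{-1/8}\le\tau\le L^{-1/16},\qquad\psi(\tau)^2\le0.42 .$$

Use the labels $(\xi_h,y_h)$ with $y_h=f_\tau(\xi_h)$, and put $S=\sum_hy_h$. The sequence $y_h$ is nonincreasing, $y_1=1$, and $S\le\sqrt L\,\ell$. Every initial segment of the string satisfies (14). Summation by parts gives

$$\sum_hy_hg_h^2\le(2L+20\ell)S-L.\tag{15}$$

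Since $y_s=1$ whenever $\xi_s\ge\tau$,

$$\sum_h\frac{\sigma_h^2}{y_h}=\sum_{r,s}\frac{y_r^2\xi_s^2}{y_{\max(r,s)}}\le S+R,\qquad R\doteq\sum_{r<s,\ \xi_s<\tau}\frac{y_r^2\xi_s^2}{y_s}.\tag{16}$$

In the sum defining $R$ we have $1/y_s\le\sqrt{\tau/\xi_s}+1/(\sqrt L\,\xi_s)$. Also, since $\xi_r\geq\xi_s$,

$$y_r^2\xi_s^2\sqrt{\tau/\xi_s}\le\xi_r\xi_s\sqrt{\xi_s/\tau}\,\min\{1,\tau/\xi_r\}\le\xi_r\kappa(\xi_r/\tau)\,\xi_s\kappa(\xi_s/\tau).$$

Together with $\sum_r y_r^2\le|x|_1/\tau$, this gives

$$R\le\psi(\tau)^2+\frac{|x|_1^2}{\tau\sqrt L}\le0.42+o(1).$$

On the other hand, (12) and the hypothesis on $\mu(x)$ imply

$$\sum_h\sigma_hg_h=\sum_ry_r(B\bar x)_{j_r}\ge S\sqrt{2L-27\ell}.$$

By the Cauchy–Schwarz inequality, (15) and (16),

$$(2L-27\ell)S^2\le\big((2L+20\ell)S-L\big)(S+R).$$

Expanding and dividing by $LS$, we obtain

$$1\le47\ell S/L+(2+o(1))R\le0.84+o(1),$$

a contradiction. $\square$

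## 4. The measure of regular matrices

We obtain regular matrices by adding one row and one column to a typical matrix $B$.

**Lemma 4.1.** *Let $A$ be indexed by $\{0,\dots,n\}$, with principal submatrix $B$ on $\{1,\dots,n\}$. Let $d>0$ with $d_0=1$, and let $\eta>0$. Assume that*

$$A_{00}\in[-2,-1],\qquad A_{00}-A_{i0}/d_i\in[1,1+\eta],\qquad A_{0i}>0\qquad(1\le i\le n).\tag{17}$$

*Then $e_0$ is a $d$-equilibrium with negative value. If $A$ has a $d$-equilibrium that is not a multiple of $e_0$, then there are $x\in\mathbb R^n_+$ with $|x|=1$ and $u\geq\sum_{j\ge1}A_{0j}x_j$ such that*

$$(Bx)_i\ge ud_i\ \text{ if }x_i>0,\qquad(Bx)_i\le(1+\eta)ud_i\ \text{ for all }i\geq1.\tag{18}$$

**Proof.** The first assertion is immediate. Let $(x_0,x)$ be a $d$-equilibrium with value $v$ and $|x|=1$, and put $u=v-A_{00}x_0+x_0$. Row $0$ gives $u-x_0\ge\sum_{j\ge1}A_{0j}x_j>0$. Row $i\ge1$ gives

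$$(Bx)_i/d_i\le v-x_0A_{i0}/d_i,$$

with equality if $x_i>0$. The right side lies in $[u,u+\eta x_0]\subseteq[u,(1+\eta)u]$. $\square$

**Theorem 4.2.** *There is an absolute constant $C$ such that, for a standard Gaussian matrix $M$ of sufficiently large order $n$,*

$$\exp\Big(-\frac{C\,n\ln n}{(\ln\ln n)^2}\Big)\le\mathbb P\big(M\in\mathbf R(\mathbf 1)\big)=\mathbb P\big(M\in\mathbf G(\mathbf 1)\big)\le\exp\Big(-\frac{n\ln n}{C(\ln\ln n)^2}\Big).$$

**Proof.** The two probabilities agree, because almost surely no principal minor vanishes.

*Upper bound.* The diagonal of $A=-M$ fails the assumption of Section 2 with probability at most $2^ne^{-\omega n/4}$. Condition on any other diagonal. Apply Gaussian isoperimetry, in the space of off-diagonal entries, to the event (11). By the proof of Proposition 2.3, $A$ has two $\mathbf 1$-equilibria with positive value and distinct supports, except with probability at most $e^{-\omega n/2}$. Since $\omega=\delta L/\ell^2\to\infty$, the bound follows.

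*Lower bound.* It suffices to treat order $n+1$. Condition on a submatrix $B$ satisfying Lemma 3.1. Require (17) with $d=\mathbf 1$ and $\eta=1/L$, together with

$$A_{0j}\ge b\doteq400\sqrt L/\ell\quad(j\ge1),\qquad A_{0j}\ge L\quad(j\in H).$$

These requirements have conditional probability at least

$$(CL)^{-n}\,e^{-nb^2}\,e^{-\sqrt nL^2}\ge e^{-CnL/\ell^2}.$$

Suppose that $A$ has a $\mathbf 1$-equilibrium that is not a multiple of $e_0$, and take $x,u$ from Lemma 4.1. By Lemma 3.1(a),

$$b|x|_1\le u\le\mu(x)\le\sqrt{2L+20\ell}+|x|_1/L.$$

Hence $|x|_1\le\ell/200$ and $u\le2\sqrt L$. By (18) and Lemma 3.1(b),

$$\mu(x)\ge u\ge\frac{\sqrt{2L-25\ell}}{1+1/L}\ge\sqrt{2L-26\ell}.$$

Lemma 3.1(c) now provides $j\in H$ with $x_j\ge1/\ell$. Then $u\ge A_{0j}x_j\ge L/\ell>2\sqrt L$, a contradiction.

So the only equilibria are the positive multiples of $e_0$. Their value is negative, and therefore $-A\in\mathbf R(\mathbf 1)$. $\square$

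The next theorem shows that the freedom in the choice of $d$ allowed in [4] is worth a superexponential factor, even near $\mathbf 1$.

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. For every $\varepsilon\in\,]0,1]$ and $n\ge n_0(\varepsilon)$, there is a deterministic vector $d\in\{1,1+\varepsilon\}^n$ such that a standard Gaussian matrix $M$ satisfies*

$$\mathbb P\big(M\in\mathbf R(d)\big)\ge(\varepsilon/C)^n.$$

**Proof.** Again we treat order $n+1$ and condition on $B$ satisfying Lemma 3.1. Put $d_i=1$ on $I_0\cup\{0\}$ and $d_i=1+\varepsilon$ elsewhere. Require (17) with $\eta=\varepsilon/2$, together with

$$A_{0j}\ge1\quad(j\ge1),\qquad A_{0j}\ge L\quad(j\in I_0).$$

The conditional probability is at least $(\varepsilon/C)^ne^{-L^2|I_0|}$, and $L^2|I_0|\le2n$.

Suppose that $-A\notin\mathbf R(d)$, and take $x,u$ from Lemma 4.1. Lemma 3.1(a) gives $|x|_1\le u\le2\sqrt L$. Write $x=x'+x''$, where $x'$ is the part supported on $I_0$. Then $|x'|_1\le u/L\le2/\sqrt L$. Hence $x''\ne0$, and $|(Bx')_i|\le6$ for all $i$.

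Apply Lemma 3.1(a) to $x''/|x''|$ and Lemma 3.1(b) to $x$. By (18),

$$(1+\varepsilon)u-6\le\sqrt{2L+20\ell}+1,\qquad(1+\varepsilon/2)u\ge\sqrt{2L-25\ell}.$$

These inequalities are incompatible for large $n$. $\square$

**Remark 4.4.** A crude estimate separates (2) from copositivity. Put $t=\sqrt{L/2}$. Suppose that $M_{ii},M_{jj}\le t$ and $M_{ij},M_{ji}<-t$ for some $i\ne j$. Then $e_i+e_j\in\mathcal S(d,M)$ for some $d>0$, so $M$ is not semimonotone. Distinguishing whether at least half of the diagonal entries are at most $t$, we get

$$\mathbb P(M\text{ is semimonotone})\le2^ne^{-nL/8}+(1-n^{-0.6})^{n^2/9}\le e^{-nL/9}.$$

This is superexponentially smaller than (2).

**Remark 4.5.** After normalization, the $\mathbf 1$-equilibria of $A$ are the symmetric Nash equilibria of the game $(A,A^\top)$. In the proof of Theorem 4.2, the upper bound produces two such equilibria and the lower bound leaves exactly one. Hence (2) is also the order of the probability that this Gaussian game has a unique symmetric equilibrium.

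## 5. Multifunctions and a limit for existence theorems

By Theorem 5.2 of [4], if $F$ has asymptotic matrix $M\in\mathbf R(d)$, then $\mathcal S(q,F)$ is nonempty and compact for all $q$. We complement Theorem 4.3 by showing that no other hypothesis can reach a better order.

**Proposition 5.1.** *Consider the matrices of order $n$ that are the asymptotic matrix of some $F$ with $\mathcal S(q,F)\ne\emptyset$ for all $q$. For large $n$, they lie in a set of Gaussian measure at most $e^{-n/C}$.*

**Proof.** Let $M,F$ be such a pair. Discarding a null set, we assume $\mathcal S(0,M)=\{0\}$. We first show that $\mathcal S(q,M)\ne\emptyset$ for all $q$.

We may suppose that $q$ has a negative coordinate. For $t\in\mathbb N$, let $(x^t,y^t)$ solve (1) with data $tq$. Since $y^t\ge-tq$ and $F$ is bounded on bounded sets, $|x^t|\to\infty$. Along a subsequence, $x^t/|x^t|\to v$ and $y^t/c(|x^t|)\to Mv$. The inequality $y^t\ge-tq$ shows that $t/c(|x^t|)$ is bounded, so we may assume that it converges to some $\lambda\ge0$. Then $0\neq v\in\mathcal S(\lambda q,M)$. Hence $\lambda>0$ and $v/\lambda\in\mathcal S(q,M)$.

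It now suffices to prove $\mathbb P(\mathcal S(q,M)\ne\emptyset)\le e^{-n/C}$ for an independent standard Gaussian vector $q$.

For $\alpha\subseteq\{1,\dots,n\}$, the kernel of $(M_\alpha\ \ q_\alpha)$ is almost surely spanned by a unit vector $(\xi,\xi_0)$ with $\xi_0>0$. This vector is uniform on a hemisphere. There is a solution with support $\alpha$ exactly when

$$\xi>0,\qquad\sum_{j\in\alpha}M_{ij}\xi_j+q_i\xi_0\ge0\quad(i\notin\alpha).$$

This event $\mathcal F_\alpha$ has probability $2^{-n}$. So the sets with $|\alpha|\notin[n/3,2n/3]$ contribute at most $2e^{-n/18}$ in total.

Take any other $\alpha$. Given $\mathcal F_\alpha$, the vector $(\xi,\xi_0)$ is distributed as the coordinatewise absolute value of a normalized Gaussian vector. Hence $|\xi|_1\ge\sqrt n/4$, except with conditional probability at most $e^{-n/C}$.

Let $W=\sum_i\operatorname{sign}(M\mathbf 1)_i$. Given $\mathcal F_\alpha$ and $\xi$, its terms are independent. Those with $i\in\alpha$ are uniform signs, since negating such a row of $(M\ \ q)$ changes neither $\xi$ nor $\mathcal F_\alpha$. The others have mean $\frac2\pi\arcsin(|\xi|_1/\sqrt n)$.

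If $|\xi|_1\ge\sqrt n/4$, the conditional mean of $W$ is therefore at least $n/(6\pi)>n/20$. By Hoeffding's inequality,

$$\mathbb P(\mathcal F_\alpha,\ W\le n/40)\le2^{-n}e^{-n/C}.$$

Without conditioning, $W$ is a sum of independent uniform signs, so $\mathbb P(W>n/40)\le e^{-n/3200}$. Summing over $\alpha$ completes the proof. $\square$

## Conclusion

For multifunctions with an asymptotic matrix, the regularity hypothesis of [4] with $d=\mathbf 1$ covers a set of matrices of Gaussian measure $\exp(-\Theta(n\ln n/(\ln\ln n)^2))$. A small change of $d$ enlarges this to $e^{-\Theta(n)}$, the largest order compatible with solvability for all $q$. The results are asymptotic, and the proofs require very large $n$. We have not determined the constants in the exponents, nor treated nonlinear asymptotic multifunctions.
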